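\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Failure of Exponential Enstrophy Moments for the Stochastic Navier-Stokes Equation in 2D with No-Slip Boundary and Power-Law Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

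\begin{abstract}
We study the stochastic Navier-Stokes equation in a smooth bounded planar domain with no-slip boundary. The noise is bounded, additive or multiplicative, and acts on all Stokes modes with amplitudes comparable to $\lambda_k^{-\alpha/2}$, where $\alpha>2$ is arbitrary. For every viscosity, every initial velocity of finite enstrophy and every $\epsilon>0$, the peak enstrophy exceeds a large level $L$ with probability at least $\exp(-L^{5/6+\epsilon})$. The bound persists under all Lipschitz feedback controls that take values in the range of the noise. In the autonomous case it also holds for the enstrophy under every invariant measure. Thus the exponential moments of the periodic theory are infinite in the presence of a wall, and so is the cost $\EE\sup_{t\in[0,T]}\varphi(\|\nabla\times u_\phi(t)\|_{L^2})$ for $\varphi(x)=\exp(cx^q)$ with $c>0$ and $q>5/3$.
\end{abstract}

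\section{Introduction}

Let $\OO\subset\mathbb{R}^2$ be a smooth bounded domain. We study the controlled stochastic Navier-Stokes equation (SNSE)
\begin{align}
\label{snse}
du+(u\cdot\nabla u+\nabla\pi-\nu\Delta u)\,dt&=\phi(t,u)\,dt+g(t,u)\,d\WW,\nonumber\\
\nabla\cdot u&=0,\\
u(0)&=u_0,\nonumber
\end{align}
with $u=0$ on $\partial\OO$. Here $\nu>0$ is the viscosity, $\pi$ is the pressure, $\phi$ is a force or a feedback control, and $\WW$ is a cylindrical Brownian motion. We are interested in the extreme values of the enstrophy
\[
Z(t)=\|\nabla\times u(t)\|_{L^2}^2 .
\]

With periodic boundary conditions the nonlinear term produces no enstrophy. For bounded noise, $\sup_{[0,T]}Z$ then has an exponential moment, and so does $Z$ under an invariant measure; see \cite{HM06,KS12}. The published bounds with a no-slip boundary are far weaker. In response to a question of Glatt-Holtz and Ziane \cite{GZ09}, Kukavica and Vicol \cite{KV14} bounded a double logarithmic moment of $Z$. Kukavica, U\u{g}urlu and Ziane \cite{KUZ} improved this to a single logarithm. The lack of better moments affects both numerical analysis \cite{BP} and control. In particular, U\u{g}urlu \cite{U} proposed to control extreme events through a cost of the type
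\begin{equation}
\label{cost}
J(\phi)=\EE\sup_{t\in[0,T]}\varphi\big(\|\nabla\times u_\phi(t)\|_{L^2}\big),
\end{equation}
and treated $\varphi(x)=\log(1+x)^{1-\epsilon}$. The deterministic theory has a similar gap. The classical bound for the $H^1$ norm is linear in the Grashof number on the torus, and exponential in its fourth power with a wall \cite[Proposition 2.1]{FMT}.

All of these results are upper bounds. They leave open whether the wall changes the statistics of extreme events or only obstructs the estimates. We show that it changes them. For noise with a nondegenerate power-law spectrum, of any finite smoothness beyond $H^1$, and for Lipschitz feedbacks with values in the range of the noise, we prove that
\[
\PP\Big(\sup_{[0,T]}Z>L\Big)\ge\exp\big(-L^{5/6+\epsilon}\big)\qquad\text{for large }L .
\]
The same bound holds for invariant measures. We also show that the linear Grashof bound fails for time-dependent forces in every smooth bounded domain.

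A heuristic count shows the difficulty. A flow of size $R$ that slips along the wall creates a Prandtl layer with enstrophy $R^{5/2}$. But the probability that the noise produces such a flow within its turnover time $1/R$ is about $\exp(-R^3)$, which is too small to help. Our proof stores the energy slowly and releases it abruptly. It has three parts.

First, the noise builds up, in a time of order one, a collection of vortices of size $R$ whose velocity vanishes near the wall. One of them is strongly unstable. We show that the solution nevertheless follows this path with probability at least $\exp(-R^{2+\epsilon})$.

Second, the instability makes the inviscid flow slip along the wall. This takes about $\log R$ turnover times, during which errors from the boundary layer could grow faster than the unstable mode. We arrange the vortices so that the slip is negligible through order $N-1$ in the amplitude of the mode and appears at order $N$, with $N$ as large as we like. The slip then rises from $R^{-5}$ to almost $R$ within $O(N^{-1}\log R)$ turnover times. This construction is the main new ingredient.

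Third, on that short interval a relative energy estimate forces the enstrophy up to $R^{12/5-\epsilon}$. No stability of the boundary layer is needed.

Several tools come from earlier work. Removing a stabilizing feedback by Girsanov's theorem is the idea behind generalized couplings; see \cite{BKS20}. The instability is that of Rayleigh's triangular jet \cite{DR}, bent into a ring. Unstable vortices are central in \cite{V18,ABC22}, and in \cite{CFMS} they are obtained by smoothing piecewise constant vorticity. High-order expansions in an unstable amplitude go back to Grenier \cite{G00}. The last step uses Kato's corrector \cite{K84}. See \cite{Ke17} for the qualitative blow-up of vorticity norms in the inviscid limit, and \cite{VY23} for related quantitative estimates.

Section 2 contains the functional setting and the assumptions. The main result is stated and proved in Section 3. Section 4 collects three technical lemmas.

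\section{Functional Setting}

\subsection{Deterministic Framework}

Let $H$ and $V$ be the closures of the smooth, compactly supported, divergence-free fields in $L^2(\OO)^2$ and $H^1(\OO)^2$. We put $\|u\|_V=\|\nabla u\|_{L^2}$, so that $Z=\|u\|_V^2$. Let $P_H$ be the Leray projector, $A=-P_H\Delta$ the Stokes operator, and $B(u,v)=P_H(u\cdot\nabla v)$. For $s\ge0$, the space $V_s=\mathcal{D}(A^{s/2})$ has norm $\|\cdot\|_s$ and inner product $\langle\cdot,\cdot\rangle_s$, and it embeds in $H^s(\OO)^2$. The eigenvalues of $A$ satisfy $\lambda_k\ge ck$. We refer to \cite{CF88} for these facts. We write $x^\perp=(-x_2,x_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$.

Assume that $0\in\OO$. Fix discs $D_1\Subset D_2\Subset D_3\Subset D_4\Subset\OO$ centered at $0$, and $\chi\in C_0^\infty(D_3)$ with $\chi=1$ on $\overline{D_2}$. On compactly supported divergence-free fields we have $A=-\Delta$. Hence
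\[
\|\nabla^\perp(\chi\psi)\|_s\le C\|\psi\|_{H^{s+1}(D_3)}
\]
for even integers $s$, and by interpolation for all $s\ge0$. In particular, the $V_s$ and $H^s$ norms are equivalent on divergence-free fields supported in $\overline{D_2}$. For $y\in H$, let $\psi$ be its stream function on $D_3$ with mean zero, and put $\Pi y=\nabla^\perp(\chi\psi)$. Then
\begin{equation}
\label{Pi}
\Pi y=y\ \text{ on }D_2,\qquad \|\Pi y\|_s\le C\|y\|_{H^s(D_3)} .
\end{equation}

Let $\KK_0=\nabla^\perp\Delta^{-1}$ be the Biot-Savart operator of the plane. For $\varpi\in C_0^\infty(D_1)$ put
\begin{equation}
\label{BS}
\KK\varpi=P_H\KK_0\varpi=\KK_0\varpi+\int \mathsf{k}(\cdot,x')\varpi(x')\,dx' .
\end{equation}
Here $\mathsf{k}(\cdot,x')$ is the gradient of a harmonic function that cancels the normal velocity of a point vortex at $x'$. The kernel $\mathsf{k}$ is smooth on $\overline\OO\times D_1$, divergence-free in the first variable and harmonic in the second. We have $P_Hf=\KK\curl f$ for $f\in C_0^\infty(D_1)^2$. Taking $f=\varpi v^\perp$ gives
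\begin{equation}
\label{vort}
\partial_tv+B(v,v)=\KK(\partial_t\varpi+v\cdot\nabla\varpi)\qquad\text{for }v=\KK\varpi .
\end{equation}

For a time interval $I$ and a smooth domain $D$, we write
\[
X^s(D)=C(I;H^s(D))\cap L^2(I;H^{s+1}(D)).
\]

\subsection{Stochastic Framework}

We fix a stochastic basis $(\Omega,\mathcal{F},\PP,\{\mathcal{F}_t\},\WW)$ satisfying the usual conditions, with $\WW$ cylindrical on a separable Hilbert space $U$. The Hilbert-Schmidt operators from $U$ to $X$ are denoted by $L_2(U,X)$.

We use Girsanov's theorem \cite{DZ92} in the following form. Let $h$ be a predictable $U$-valued process with $\int_0^T\|h\|_U^2dt\le\mathcal{H}$ a.s., where $\mathcal H$ is a constant. Then $\widetilde\WW=\WW-\int h\,dt$ is a cylindrical Brownian motion under the measure $\QQ$ with density $\exp(\int h\,d\WW-\frac12\int\|h\|_U^2dt)$. The second moment of this density is at most $e^{\mathcal H}$. By the Cauchy-Schwarz inequality,
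\begin{equation}
\label{girs}
\PP(E)\ge e^{-\mathcal{H}}\,\QQ(E)^2,\qquad E\in\mathcal{F}_T .
\end{equation}

\subsection{Conditions on the Noise}

Fix $\alpha>2$. We assume that $g\colon[0,\infty)\times H\to L_2(U,H)$ is measurable, uniformly Lipschitz in its second variable, and of the form
\begin{equation}
\label{noise}
g(t,x)=A^{-\alpha/2}G(t,x),\qquad K^{-1}\le G(t,x)G(t,x)^*\le K,
\end{equation}
with bounded operators $G(t,x)\colon U\to H$ and a constant $K$. The basic example is the additive noise $g=\sigma A^{-\alpha/2}$ with any $\sigma\neq0$. Since $\lambda_k\ge ck$, the coefficient $g$ is bounded in $L_2(U,V_r)$ for every $r<\alpha-1$. It has the uniformly bounded right inverse
\[
g^{-1}=G^*(GG^*)^{-1}A^{\alpha/2}\colon V_\alpha\to U .
\]

\subsection{Notion of Solution}

Let $\mathcal{U}$ be the set of measurable feedbacks $\phi\colon[0,\infty)\times H\to V_\alpha$ for which there is a constant $K_\phi$ with
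\begin{equation}
\label{feedback}
\|\phi(t,0)\|_\alpha\le K_\phi,\qquad \|\phi(t,x)-\phi(t,x')\|_\alpha\le K_\phi\|x-x'\|_H .
\end{equation}
This includes $\phi=0$ and all bounded linear feedbacks acting on finitely many Stokes modes. Let $u_0$ be an $\mathcal{F}_0$-measurable random variable with values in $V$. A \emph{pathwise solution} $u=u_\phi$ is an adapted process with paths in $C([0,T];H)\cap L^2(0,T;V)$ for all $T$, which satisfies
\[
du+(\nu Au+B(u,u))\,dt=\phi(t,u)\,dt+g(t,u)\,d\WW,\qquad u(0)=u_0,
\]
in $V'$. It exists and is unique \cite{LR10}. Moment conditions on $u_0$ are removed by localizing on the events $\{\|u_0\|_V\le n\}$.

The stochastic convolution $\int_0^te^{-\nu(t-s)A}g\,d\WW$ belongs a.s.\ to $C([0,T];V_r)\cap L^2(0,T;V_{r+1})$ for $r<\alpha-1$. Subtracting it and applying the deterministic 2D theory gives
\[
u\in C([0,T];V)\cap L^2(0,T;\mathcal{D}(A))\quad\text{a.s.};
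\]
compare \cite{GZ09}.

\section{Main Result}

Our purpose is to bound the tail of $Z=\|u_\phi\|_V^2$ from below, and with it the cost \eqref{cost}.

\begin{Theorem}
\label{main}
Let $\OO\subset\mathbb{R}^2$ be a smooth bounded domain and $\nu>0$. Let $g$ and $u_0$ be as in Section 2, and let $\phi\in\mathcal{U}$. For all $0\le S<T$ and $\epsilon>0$ there is $L_0$ such that
\begin{equation}
\label{tail}
\int_S^T\PP\big(\|u_\phi(t)\|_V^2>L\big)\,dt\ge\exp\big(-L^{5/6+\epsilon}\big),\qquad L\ge L_0 .
\end{equation}
The same lower bound holds for $\PP(\sup_{t\in[0,T]}\|u_\phi(t)\|_V^2>L)$.
\end{Theorem}

\begin{Remark}
On the torus, the same hypotheses give $dZ\le C(1+Z)\,dt+d\mathcal{M}$ with $d\langle\mathcal{M}\rangle\le CZ\,dt$. For deterministic $u_0$ this yields $\PP(\sup_{[0,T]}Z>L)\le Ce^{-cL}$. Thus \eqref{tail} is an effect of the wall.

Some condition on the noise is necessary. In a disc with $u_0=0$, $\phi=0$ and rotationally symmetric additive noise, the solution is Gaussian. We do not treat finite-dimensional noise, and we do not claim that the exponent $5/6$ is sharp. The theorem is compatible with finite polynomial moments, so it does not decide the question about them raised in \cite{GZ09,KUZ,BP}.
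\end{Remark}

The first ingredient is an almost exact Euler flow whose slip along the wall appears abruptly.

\begin{Theorem}
\label{euler}
Let $p\ge1$ and $N\ge2000+2p$ be integers. For all sufficiently large $R$ there are a time $t_1$ with
\begin{equation}
\label{t1}
0<T-t_1\le\frac{50\log R}{NR}
\end{equation}
and a smooth field $v$ on $(-\infty,T]\times\overline\OO$, with values in $H$, that has the following properties.
\begin{enumerate}
\item[(a)] $\|\partial_tv+B(v,v)\|_{C^p}\le R^{-5}$, $\|v\|_{C^{p+2}}\le R^{1+1/(2N)}$, and $|\nabla v|\le3R$ in operator norm.
\item[(b)] The quantity $\|v\|_{C^{p+2}(\OO\setminus D_1)}+R^{-1}\|\partial_tv\|_{C^{p+2}(\OO\setminus D_1)}$ is at most $R$ for $t\le T$, and at most $R^{-5}$ for $t\le t_1$.
\item[(c)] $\|\partial_tv(t)\|_{C^p}\le R^3e^{-R(T-t)/10}$.
\item[(d)] $\|v(T)\|_{L^2(\partial\OO)}\ge R^{1-3/N}$.
\end{enumerate}
\end{Theorem}

The vorticity of $v$ will be concentrated at a small scale $\ell$. In the variable $\xi=x/\ell$, the operator \eqref{BS} becomes
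\[
\KK^\ell\omega=\KK_0\omega+\ell\int \mathsf{k}(\ell\,\cdot,\ell\xi')\omega(\xi')\,d\xi' .
\]
Taylor's formula gives an expansion $\KK^\ell\sim\sum_{i\ge0}\ell^i\KK_i$ on bounded sets. For $i\ge1$ the kernel of $\KK_i$ is a homogeneous polynomial of degree $i-1$, divergence-free in $\xi$ and harmonic in $\xi'$. Hence, for $i\ge1$,
\begin{equation}
\label{image}
\KK_i\omega=0\quad\text{if $\omega$ annihilates the harmonic polynomials of degree less than $i$.}
\end{equation}

We identify $\xi$ with $\xi_1+\ii\xi_2$. A function has \emph{frequency} $n$ if it is a radial function times $e^{\ii n\arg\xi}$. For large $m$, Lemma \ref{vortex} provides a compactly supported circular flow $v_0$, with vorticity $\omega_0$, for which the linearized operator
\[
\Lambda\omega=-v_0\cdot\nabla\omega-\KK_0\omega\cdot\nabla\omega_0
\]
has an eigenfunction $\zeta$ of frequency $m$. Its eigenvalue $\lambda$ satisfies $\re\lambda>1/5$. Put
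\[
\Sigma_{\rm in}=\{|\xi|\le2\},\qquad\Sigma_{\rm out}=\{3\le|\xi|\le4\},\qquad\Sigma=\Sigma_{\rm in}\cup\Sigma_{\rm out}.
\]
Let $\mathcal{P}(z_0)$ be the space of finite sums $e^{z_0\tau}\sum_i\tau^if_i(\xi)$ with $f_i$ smooth and supported in $\Sigma$. The next lemma constructs a formal Euler solution $\sum\ell^n\omega_{jkn}$.

\begin{Lemma}
\label{formal}
Let $N\ge2$ and $l=N+1$, and let $m>l$ be large enough for Lemma \ref{vortex}. There are $\omega_{jkn}\in\mathcal{P}(j\lambda+k\bar\lambda)$, $j,k,n\ge0$, with integral zero, which satisfy
\begin{equation}
\label{hier}
\partial_\tau\omega_{\mathbf a}+\sum_{\mathbf b+\mathbf c+(0,0,i)=\mathbf a}\KK_i\omega_{\mathbf b}\cdot\nabla\omega_{\mathbf c}=0
\end{equation}
for every $\mathbf a=(j,k,n)$. Moreover, $\omega_{000}=\omega_0$, the $\omega_{00n}$ are independent of $\tau$, $\omega_{kjn}=\overline{\omega_{jkn}}$, and the following hold.
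\begin{enumerate}
\item[(i)] If $j+k<N$ and $n\le m$, then $\omega_{jkn}$ annihilates the harmonic polynomials of degree less than $m$.
\item[(ii)] For $j+k+n\le N+1$, the moment $\int\xi^l\omega_{jkn}\,d\xi$ vanishes unless $(j,k,n)=(N,0,1)$. In that case it equals $e^{N\lambda\tau}$ times a nonzero polynomial in $\tau$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: the linear problem.} Consider $\Lambda$ on the functions in $H^s(\mathbb{R}^2)$ supported in $\Sigma$, with $s\in\mathbb N$. The flow of $v_0$ rotates each circle centered at $0$, so $v_0\cdot\nabla$ generates a group of polynomial growth. The other part of $\Lambda$ is compact. By the analytic Fredholm theorem, $(z-\Lambda)^{-1}$ is meromorphic in $\re z>0$. The resolvents for different $s$ agree for large $\re z$, and hence as meromorphic functions. For $f=e^{z_0\tau}\sum_i\tau^if_i\in\mathcal{P}(z_0)$ with $\re z_0>0$, put
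\[
\mathcal{R}f=\operatorname*{Res}_{z=z_0}\ e^{z\tau}(z-\Lambda)^{-1}\sum_i\frac{i!\,f_i}{(z-z_0)^{i+1}} .
\]
Then $\mathcal{R}f\in\mathcal{P}(z_0)$ and $(\partial_\tau-\Lambda)\mathcal{R}f=f$. The map $\mathcal{R}$ commutes with rotations and with complex conjugation. If $\Lambda f=0$, then $\mathcal{R}f=\int_{-\infty}^\tau f$.

\emph{Step 2: the recursion.} Put $M=Nm+l$. We surround the vortex by $M$ small satellites,
\[
\vartheta=\Delta\sum_{j=0}^{M-1}\beta\big(\cdot-e^{2\pi\ii j/M}\xi_0\big).
\]
Here $3<|\xi_0|<4$, and $\beta\ge0$ is a nonzero smooth radial bump, so narrow that the $M$ supports are disjoint and lie in $\Sigma_{\rm out}$. We choose $\xi_0$ and $\beta$ in Step 4.

The velocity of $\omega_0+\ell\vartheta$ is a sum of circular flows with disjoint supports, and $\omega_0$ and $\vartheta$ annihilate all harmonic polynomials. Thus \eqref{hier} holds for $j=k=0$ if we set $\omega_{001}=\vartheta$ and $\omega_{00n}=0$ for $n\ge2$. Next put $\omega_{100}=e^{\lambda\tau}\zeta$ and $\omega_{010}=\overline{\omega_{100}}$. For every other index, \eqref{hier} reads $(\partial_\tau-\Lambda)\omega_{\mathbf a}=f_{\mathbf a}$, where $f_{\mathbf a}$ involves only indices with smaller sum. We set $\omega_{\mathbf a}=\mathcal{R}f_{\mathbf a}$. For $j+k\ge1$, the integral of $\omega_{\mathbf a}$ is constant in $\tau$ and tends to zero as $\tau\to-\infty$, so it vanishes. In particular $\KK_1\omega_{\mathbf a}=0$ for all $\mathbf a$.

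\emph{Step 3: frequencies.} For $n\le1$ only $\KK_0$ enters \eqref{hier}, and frequencies add in the quadratic term. So $\omega_{jk0}$ has frequency $(j-k)m$, and the frequencies of $\omega_{jk1}$ lie in
\begin{equation}
\label{freq}
(j-k)m+M\mathbb{Z}.
\end{equation}
If $j+k<N$, the set \eqref{freq} contains no integer whose modulus lies between $1$ and $m-1$. A function with integral zero and frequencies in \eqref{freq} then annihilates the harmonic polynomials of degree less than $m$. By \eqref{image} it is killed by $\KK_1,\dots,\KK_m$. Induction on $j+k+n$ now shows that the frequencies of $\omega_{jkn}$ lie in \eqref{freq} whenever $j+k<N$ and $n\le m$. This proves (i).

The moment in (ii) sees only the frequency $-l$. It vanishes for $j+k<N$ by (i), and for $n=0$ because $0<l<m$. Let $j+k=N$ and $n=1$. Since $-l=Nm-M$, the set \eqref{freq} contains $-l$ only if $M$ divides $2km$. As $2km<2M$ and $m$ does not divide $M$, this forces $k=0$.

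\emph{Step 4: the remaining moment.} The functions $\omega_{j00}$ do not depend on $\vartheta$. They are supported in $\Sigma_{\rm in}$, because by induction $\partial_\tau\omega_{j00}=0$ on $\Sigma_{\rm out}$. For $j\ge1$, the stream function of $\omega_{j00}$ outside $\Sigma_{\rm in}$ is a multiple of $\bar\xi^{-jm}$. If $\psi$ is antiholomorphic, then $\nabla^\perp\psi\cdot\nabla=2\ii(\partial_{\bar\xi}\psi)\partial_\xi$. Therefore
\[
\KK_0\omega_{j00}\cdot\nabla=q_j(\tau)\,\bar\xi^{-jm-1}\partial_\xi\qquad\text{on }\Sigma_{\rm out},
\]
where $q_j$ is $e^{j\lambda\tau}$ times a polynomial. By Lemma \ref{vortex}, $q_1$ is a nonzero multiple of $e^{\lambda\tau}$.

For $0\le j\le N$, let $\sigma_j$ be the component of $\omega_{j01}$ with the negative frequency $jm-M$. For $j\ge1$ we have
\[
\sigma_j=-\mathcal{R}\sum_{i=1}^j\big(\KK_0\omega_{i00}\cdot\nabla\sigma_{j-i}+\KK_0\sigma_{j-i}\cdot\nabla\omega_{i00}\big).
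\]
Let $\mathcal{Y}$ be the space of smooth functions supported in $\Sigma_{\rm out}$ that have only negative frequencies and annihilate all negative powers of $\bar\xi$. Expanding $\log|\xi-\xi'|$ for $|\xi|<|\xi'|$ shows that $\KK_0\sigma=0$ on $\{|\xi|<3\}$ for $\sigma\in\mathcal{Y}$. In particular $\Lambda=0$ on $\mathcal{Y}$.

We have $\sigma_0\in\mathcal{Y}$, because $\vartheta$ is the Laplacian of a function supported in $\Sigma_{\rm out}$. The $\partial_\xi$ derivative of a smooth function supported in $\Sigma_{\rm out}$ annihilates all powers of $\bar\xi$. Induction therefore gives $\sigma_j\in\mathcal{Y}$ and
\[
\sigma_j(\tau)=-\partial_\xi\sum_{i=1}^j\int_{-\infty}^\tau q_i(\tau')\,\bar\xi^{-im-1}\sigma_{j-i}(\tau')\,d\tau' .
\]
Thus in these frequencies the satellites do not act back on the central vortex. Repeated integration by parts yields
\[
\int\xi^l\omega_{N01}\,d\xi=\int\xi^l\sigma_N\,d\xi=\int\Phi_\tau\sigma_0\,d\xi,
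\qquad
\Phi_\tau=\sum_{i=1}^Nc_i(\tau)\,\xi^{l-i}\bar\xi^{-Nm-i}.
\]
The coefficients $c_i$ do not depend on $\vartheta$, and
\[
c_N(\tau)=\binom{l}{N}\Big(\int_{-\infty}^\tau q_1\Big)^N\neq0 .
\]
Since $\Phi_\tau$ has frequency $M$, we may replace $\sigma_0$ by $\vartheta$. At $\tau=0$ the moment is then $M\int\Delta\Phi_0\,\beta(\cdot-\xi_0)\,d\xi$. Because $l>N$ and $c_N\ne0$, the real analytic function $\Delta\Phi_0$ is not identically zero. We choose $\xi_0$ with $\Delta\Phi_0(\xi_0)\ne0$, and then $\beta$ with small enough support. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{euler}]
Fix $m\ge10N^2$ large enough for Lemma \ref{formal}. Constants may depend on $N$, $m$ and $p$, but not on $R$. Put $\ell=R^{-1/N^2}$, so that $\ell^m\le R^{-10}$. With $\gamma=\re\lambda$, define
\[
\tau=\gamma^{-1}\log\ell+R(t-T),\qquad a=e^{\gamma\tau}.
\]
Thus $a\le\ell$ for $t\le T$, with equality at $t=T$. Let $t_1$ be the time at which $a=R^{-10/N}$. Then \eqref{t1} holds because $\gamma>1/5$. Set
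\[
\omega=\sum_{j+k+n\le m}\ell^n\omega_{jkn},\qquad
\varpi(t,x)=R\,\omega(\tau,x/\ell),\qquad v=\KK\varpi .
\]
These functions are real, and $v(t,\ell\xi)=R\ell\,\KK^\ell\omega(\tau,\xi)$.

For $j+k\ge1$, every derivative of $\omega_{jkn}$ is $O(a^{j+k-1/2})$, uniformly for $t\le T$. Hence $\omega=\omega_0+O(\ell^{1/2})$ and $\partial_\tau\omega=O(a^{1/2})$, together with all their derivatives in $\xi$. Since $|\nabla v_0|\le2$, we obtain
\[
|\nabla v|\le(2+C\ell^{1/2})R,\qquad
\|v\|_{C^{p+2}}\le CR\ell^{-p-1},\qquad
\|\partial_tv\|_{C^p}\le CR^2\ell^{-p}a^{1/2}.
\]
By \eqref{hier}, all terms of total order at most $m$ cancel in $\partial_\tau\omega+\KK^\ell\omega\cdot\nabla\omega$. So this function and its derivatives are $O(\ell^m)$. By \eqref{vort}, the Euler residual of $v$ is $O(R^2\ell^{m-p})$ in $C^p$. This proves (a) and (c).

For $x\in\overline\OO\setminus D_1$, the full kernel of $\KK$ is smooth and harmonic in $x'$ near $0$. Each term of $\omega$ therefore contributes $O(R\ell^2)$ to the quantity in (b). If $j+k<N$, Taylor expansion of the kernel and Lemma \ref{formal}(i) improve this to $O(R\ell^m)$. If $j+k\ge N$ and $t\le t_1$, the contribution is $O(Ra^{N-1/2})=O(R^{-8})$. This proves (b).

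At $t=T$, Lemma \ref{formal}(ii) gives $|\int\xi^l\omega\,d\xi|\ge c\ell^{N+1}-C\ell^{N+3/2}$. Hence
\[
\Big|\int_\OO x^l\varpi(T)\,dx\Big|\ge cR\ell^{2N+4},\qquad x=x_1+\ii x_2 .
\]
The field $\nabla^\perp x^l=-\ii\nabla x^l$ is a gradient, so it is orthogonal to $v$. By Stokes' theorem, the integral on the left equals the integral over $\partial\OO$ of $x^l$ times the tangential component of $v(T)$. This proves (d).
\end{proof}

The second ingredient is a lower bound for the probability of following a large path that stays away from the wall. The path may be arbitrarily unstable.

\begin{Theorem}
\label{track}
Let $0<\kappa<\min(1,\alpha-2)$, and let $p\ge\alpha+1$ be an odd integer. There are $\delta\in(0,T/2)$ and $C_*$ with the following property. Let $t_0=T-\delta<t_1\le T$ and $\mu\ge1$. Let $\bar u$ and $F$ be smooth deterministic divergence-free fields on $[t_0,t_1]\times\overline\OO$, supported in $\overline{D_2}$, such that $\bar u(t_0)=0$ and
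\begin{equation}
\label{ref}
\partial_t\bar u+\nu A\bar u+B(\bar u,\bar u)=F+\rho,\qquad
\|\bar u\|_{C^p}+\|F\|_{C^p}\le\delta\mu,\qquad\|\rho\|_{C^p}\le1 .
\end{equation}
Then
\[
\PP\big(\|u(t_1)-\bar u(t_1)\|_V\le C_*\big)\ge\exp(-C_*\mu^{2+\kappa}).
\]
\end{Theorem}

\begin{proof}
Put $r=\alpha-1-\kappa>1$. By Lemma \ref{interior}(iii) there is $K_0\ge1$, independent of $\delta$, such that the event
\[
\Omega_0=\{\|u(t_0)\|_V+\|u(t_0)\|_{H^r(D_4)}\le K_0\}
\]
has probability at least $1/2$.

\emph{Step 1: splitting the error.} The error $w=u-\bar u$ need not lie in $V_r$, because the nonlinear terms do not satisfy the boundary conditions. We separate the part responsible for this. Let $y$ solve
\[
\partial_ty+\nu Ay=P_Hf,\qquad y(t_0)=u(t_0),\qquad f=-w\cdot\nabla w-2w\cdot\nabla\bar u-\rho,
\]
and put
\[
z=w-y+\Pi y,\qquad \mathcal{E}=(\partial_t+\nu A)\Pi y,\qquad \TT z=\bar u\cdot\nabla z-z\cdot\nabla\bar u .
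\]
By \eqref{Pi}, $z=w$ on $D_2$. Hence $\TT z=\TT w$ and $z\cdot\nabla\bar u=w\cdot\nabla\bar u$. The field $\TT w$ is divergence-free and supported in $\overline{D_2}$, so
\[
B(\bar u,w)+B(w,\bar u)=\TT z+2P_H(w\cdot\nabla\bar u).
\]
It follows that
\begin{equation}
\label{zeq}
dz+(\nu Az+\TT z)\,dt=(\mathcal{E}+\phi-F)\,dt+g\,d\WW,\qquad z(t_0)=\Pi u(t_0).
\end{equation}
By Lemma \ref{interior} and \eqref{Pi}, we have $z(t_0)\in V_r$ and $\TT w,\mathcal{E}\in L^2(t_0,t_1;V_{r-1})$ a.s. Therefore $z\in C([t_0,t_1];V_r)\cap L^2(t_0,t_1;V_{r+1})$ a.s. Define
\[
\mathcal{N}(t)^2=\sup_{[t_0,t]}\|z\|_r^2+\int_{t_0}^t\big(\|z\|_{r+1}^2+\mu^2\|z\|_{r-1}^2\big)\,ds .
\]
We shall choose constants $K_1$, $K_2$ and $\delta$, in this order. On $\Omega_0$, let $\varsigma$ be the first time at which $\mathcal{N}$ reaches $K_2$ or the $X^1(\OO)$ norm of $y$ on $[t_0,t]$ reaches $K_1$. Put $\varsigma=t_1$ if neither happens, and $\varsigma=t_0$ outside $\Omega_0$.

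\emph{Step 2: a pathwise bound for $y$.} We work on $\Omega_0$, with all norms taken over $[t_0,\varsigma]$. By \eqref{ref},
\[
\|2z\cdot\nabla\bar u+\rho\|_{L^2H^{r-1}(\OO)}\le C(\delta K_2+\delta^{1/2}).
\]
Also $\|w\|_{X^1(\OO)}\le C(K_1+K_2)$. By Lemma \ref{interior}(ii), $\|f\|_{L^2L^2}\le1$ if $\delta$ is small in terms of $K_1$ and $K_2$. Then $\|y\|_{X^1(\OO)}\le CK_0$.

Suppose that $\|y\|_{X^s(D')}\le CK_0$ for some $s\in[1,r)$ and some disc $D_3\Subset D'\subset D_4$. Then $\|w\|_{X^s(D')}\le C(K_0+K_2)$ by \eqref{Pi}. Put $s'=\min(s+1/4,r)$. For small $\delta$, Lemma \ref{interior}(ii) gives $\|f\|_{L^2H^{s'-1}(D')}\le1$. Lemma \ref{interior}(i) then bounds $y$ in $X^{s'}$, and $\partial_ty$ in $L^2H^{s'-1}$, by $CK_0$ on a slightly smaller disc. After finitely many steps, \eqref{Pi} gives
\begin{equation}
\label{ybound}
\|y\|_{X^1(\OO)}+\|\mathcal{E}\|_{L^2V_{r-1}}\le C_0K_0 ,
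\end{equation}
where $C_0$ is independent of $K_1$, $K_2$, $\delta$ and $\mu$. We take $K_1=2C_0K_0$. Then $y$ never causes the stopping.

\emph{Step 3: the change of measure.} Let
\[
h=g^{-1}\big(F-\phi-\mu^2A^{-1}z\big)\mathbf{1}_{(t_0,\varsigma]} .
\]
Since $\|A^{-1}z\|_\alpha=\|z\|_{r-1+\kappa}$, interpolation gives
\[
\mu^4\int_{t_0}^\varsigma\|A^{-1}z\|_\alpha^2\,dt\le\mu^4\big(K_2^2\mu^{-2}\big)^{1-\kappa/2}\big(K_2^2\big)^{\kappa/2}=K_2^2\mu^{2+\kappa}.
\]
On $(t_0,\varsigma]$ we also have $\|F\|_\alpha+\|\phi\|_\alpha\le C(K_1,K_2)\mu$. Thus $\int\|h\|_U^2dt\le C(K_1,K_2)\mu^{2+\kappa}$. Let $\QQ$ be the corresponding measure. It agrees with $\PP$ on $\mathcal{F}_{t_0}$. Up to time $\varsigma$, \eqref{zeq} becomes
\[
dz+(\nu Az+\mu^2A^{-1}z+\TT z)\,dt=\mathcal{E}\,dt+g\,d\widetilde\WW .
\]
By It\^o's formula,
\begin{align*}
&d\|z\|_r^2+2\big(\nu\|z\|_{r+1}^2+\mu^2\|z\|_{r-1}^2\big)dt\\
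&\qquad=\big(2\langle\mathcal{E}-\TT z,z\rangle_r+\|g\|^2_{L_2(U,V_r)}\big)dt+2\langle z,g\,d\widetilde\WW\rangle_r .
\end{align*}
Lemma \ref{transport} gives
\[
|\langle\TT z,z\rangle_r|\le C\delta\mu\|z\|_r^2\le C\delta\mu\|z\|_{r-1}\|z\|_{r+1},
\]
which is absorbed on the left for small $\delta$. Moreover $|\langle\mathcal{E},z\rangle_r|\le\|\mathcal{E}\|_{r-1}\|z\|_{r+1}$. By \eqref{ybound} and the Burkholder-Davis-Gundy inequality,
\[
\EE^\QQ\big[\mathbf{1}_{\Omega_0}\mathcal{N}(\varsigma)^2\big]\le C_1K_0^2,
\]
with $C_1$ independent of $K_2$, $\delta$ and $\mu$. We choose $K_2$ with $K_2^2\ge4C_1K_0^2$ and $K_2>\|z(t_0)\|_r$ on $\Omega_0$, and then fix $\delta$. The event $\Omega_0\cap\{\mathcal{N}(\varsigma)<K_2\}$ has $\QQ$-probability at least $1/4$. On this event $\varsigma=t_1$ and $\|w(t_1)\|_V\le C(K_1+K_2)$. The theorem follows from \eqref{girs}.
\end{proof}

The third ingredient converts slip into enstrophy. It uses only upper bounds for $g$ and $\phi$, so it also applies when $g=0$.

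\begin{Lemma}
\label{wall}
Let $v$ and $t_1$ be as in Theorem \ref{euler}, and let $C'$ be a constant. For all sufficiently large $R$, on the event $\{\|u(t_1)-v(t_1)\|_H\le C'\}$ we have
\[
\PP\Big(\sup_{[t_1,T]}Z\ge R^{12/5-500/N}\,\Big|\,\mathcal{F}_{t_1}\Big)\ge\frac12 .
\]
\end{Lemma}

\begin{proof}
Near each component of $\partial\OO$, write $v=\nabla^\perp\psi$ with $\psi=0$ on that component. Put $\eta=R^{-4/5}$. Kato's corrector is
\[
\Theta=\nabla^\perp\big(\chi_1(\dist(\cdot,\partial\OO)/\eta)\,\psi\big),
\]
where $\chi_1$ is smooth, equals $1$ near $0$, and vanishes on $[1,\infty)$. Then $v-\Theta\in V$, and $\Theta$ is supported in the boundary strip $\Gamma$ of width $\eta$. By Theorem \ref{euler}(b) and the Poincar\'e inequality in $\Gamma$,
\begin{equation}
\label{corr}
|\Theta|\le CR,\quad|\nabla\Theta|\le CR/\eta,\quad|\partial_t\Theta|\le CR^2,\quad\|u\|_{L^2(\Gamma)}\le C\eta Z^{1/2}.
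\end{equation}
Let $e=u-v$ and $\rho_1=\partial_tv+B(v,v)$, and put
\[
E=\tfrac12\|u\|_H^2-\langle u,v-\Theta\rangle+\tfrac12\|v\|_H^2=\tfrac12\|e\|_H^2+\langle u,\Theta\rangle .
\]
Since $|v|\le CR$, we have $|\langle u,\Theta\rangle|\le\frac18\|e\|_H^2+CR^{6/5}$. The energy identity for $u$, combined with the equation tested against $v-\Theta$, gives
\begin{align*}
dE={}&\Big[-\nu Z-\langle e\cdot\nabla v,e\rangle+\langle u\cdot\nabla\Theta,u\rangle+\langle u,\partial_t\Theta\rangle+\nu\langle\nabla u,\nabla(v-\Theta)\rangle\\
&\quad+\langle\phi,e+\Theta\rangle-\langle\rho_1,e\rangle+\tfrac12\|g\|_{L_2(U,H)}^2\Big]dt+d\mathcal{M},
\end{align*}
where $\mathcal{M}=\int_{t_1}^\cdot\langle e+\Theta,g\,d\WW\rangle$. By \eqref{corr}, the last three terms in the first line are bounded by $CR^{1/5}Z$, $CR^{4/5}Z^{1/2}$ and $CR^{7/5}Z^{1/2}$, respectively. The drift in the second line is at most $C(\|e\|_H^2+R^2)$. Therefore
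\begin{equation}
\label{rel}
dE\le\big[(3R+C)\|e\|_H^2+CR^{1/5}Z+CR^{13/5}\big]dt+d\mathcal{M}.
\end{equation}

On the given event, the energy estimate yields $\EE[\|u(t)\|_H^2\,|\,\mathcal{F}_{t_1}]\le CR^2$ for $t\in[t_1,T]$. So $\EE[\langle\mathcal{M}\rangle_T\,|\,\mathcal{F}_{t_1}]\le CR\log R$. By Doob's inequality, $\sup|\mathcal{M}|\le R$ with conditional probability at least $1/2$. Suppose that this occurs.

If $\int_{t_1}^TZ\,dt>R^{7/5}$, then $\sup_{[t_1,T]} Z\ge R^{12/5}/\log R$ by \eqref{t1}, and we are done. Otherwise \eqref{rel}, Gronwall's lemma and \eqref{t1} give
\[
\|e(T)\|_H^2\le Ce^{9R(T-t_1)}R^{8/5}\log R\le R^{8/5+451/N}.
\]
On $\partial\OO$ we have $e=-v$. By Theorem \ref{euler}(d) and the trace inequality,
\[
R^{4-12/N}\le\|e(T)\|_{L^2(\partial\OO)}^4\le C\|e(T)\|_{L^2}^2\|e(T)\|_{H^1}^2\le CR^{8/5+451/N}\big(Z(T)+R^2\big).
\]
Since $12/5-500/N>2$, this gives $Z(T)\ge R^{12/5-500/N}$ for large $R$.
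\end{proof}

We now combine the three ingredients.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\kappa$ and $p$ as in Theorem \ref{track}, and let $\delta$ be the constant it provides. Fix $N\ge2000+2p$, and take $v$ and $t_1$ from Theorem \ref{euler}. For large $R$ we have $t_1>\max(S,T-\delta/2)$.

Let $\psi$ be the stream function of $v$ on $D_2$ that vanishes at a fixed point of $D_2\setminus D_1$. Choose $\chi_0\in C_0^\infty(D_2)$ equal to $1$ on $D_1$, and put $\tilde v=\nabla^\perp(\chi_0\psi)$. By Theorem \ref{euler}(b),
\begin{equation}
\label{cut}
\|\tilde v-v\|_{C^{p+2}}+\|\partial_t(\tilde v-v)\|_{C^{p+2}}\le CR^{-4},\qquad t\le t_1 .
\end{equation}
Let $\theta(t)$ be smooth, with $\theta=0$ for $t\le T-\delta$ and $\theta=1$ for $t\ge T-\delta/2$. The field $\bar u=\theta\tilde v$ satisfies the equation in \eqref{ref} with
\[
F=\theta'\tilde v-\nu\Delta\bar u,\qquad
\rho=\theta^2\big(\partial_t\tilde v+B(\tilde v,\tilde v)\big)+(\theta-\theta^2)\partial_t\tilde v .
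\]
We use Theorem \ref{euler}(a) and (c), the bound \eqref{cut}, and the boundedness of $P_H$ on H\"older spaces. For $t\le t_1$ they give
\begin{equation}
\label{forcebound}
\|\bar u\|_{C^p}+\|F\|_{C^p}\le CR^{1+1/(2N)},\qquad\|\rho\|_{C^p}\le CR^{-2}.
\end{equation}
So Theorem \ref{track} applies with $\mu=R^{1+1/N}$ when $R$ is large. On the event that it provides, $\|u(t_1)-v(t_1)\|_{H^1}\le C$, and hence $Z(t_1)\le CR^2$. Given a large $L$, define $R$ by $2L=R^{12/5-500/N}$. Lemma \ref{wall} yields
\begin{equation}
\label{cross}
\PP\Big(Z(t_1)\le L,\ \sup_{[t_1,T]}Z\ge2L\Big)\ge\tfrac12\exp\big(-C_*R^{(1+1/N)(2+\kappa)}\big).
\end{equation}

It remains to pass from a crossing to an occupation time. We have $|\langle B(u,u),Au\rangle|\le CZ^{3/4}\|Au\|_H^{3/2}$. By It\^o's formula, the drift of $Z$ is at most $C(1+Z)^3$, and its quadratic variation grows at a rate at most $CZ$. Let $\Psi$ be smooth and nondecreasing, with $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$. The drift of $\Psi(Z/L)$ is at most $CL^2\mathbf{1}_{\{Z>L\}}$, and its martingale part has bounded quadratic variation. Stopping at the first time after $t_1$ at which $Z\ge2L$, we obtain
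\[
\PP\Big(Z(t_1)\le L,\ \sup_{[t_1,T]}Z\ge2L\Big)\le CL^2\int_{t_1}^T\PP(Z(t)>L)\,dt .
\]
Finally,
\[
\frac{(1+1/N)(2+\kappa)}{12/5-500/N}\longrightarrow\frac56\qquad\text{as }N\to\infty,\ \kappa\to0 .
\]
Together with \eqref{cross}, this proves \eqref{tail}. The bound for the supremum follows directly from \eqref{cross}.
\end{proof}

We conclude with the consequences for the cost functional, for invariant measures and for the deterministic equation.

\begin{Corollary}
Under the assumptions of Theorem \ref{main}, let $c>0$ and $q>5/3$.
\begin{enumerate}
\item[(i)] For $\varphi(x)=\exp(cx^q)$, the cost \eqref{cost} is infinite for every $\phi\in\mathcal{U}$.
\item[(ii)] We have $\EE\exp(c\|u_\phi(t)\|_V^q)=\infty$ for all $t$ in a dense $G_\delta$ subset of $(0,\infty)$.
\item[(iii)] If $g$ and $\phi$ do not depend on time, then every invariant probability measure $\mathfrak{m}$ on $H$ satisfies
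\[
\mathfrak{m}\big(\|u\|_V^2>L\big)\ge\exp\big(-L^{5/6+\epsilon}\big)
\]
for every $\epsilon>0$ and all large $L$. In particular $\int\exp(c\|u\|_V^q)\,d\mathfrak{m}=\infty$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Choose $\epsilon<q/2-5/6$. By \eqref{tail}, the integral of $\EE\exp(c\|u_\phi(t)\|_V^q)$ over any time interval is at least $\exp(cL^{q/2}-L^{5/6+\epsilon})$ for all large $L$. So it is infinite, and (i) follows. The integrand is lower semicontinuous in $t$ by Fatou's lemma, and it is unbounded on every interval. Baire's theorem gives (ii). An invariant measure is concentrated on $V$, because solutions starting in $H$ lie in $L^2(0,T;V)$. Applying \eqref{tail} with $S=0$ and $T=1$ to a stationary solution gives (iii).
\end{proof}

\begin{Corollary}
Let $\OO$ be a smooth bounded domain, and let $\nu,T,\epsilon>0$ and $p\in\mathbb{N}$. For every sufficiently large $\mathcal G$ there is a time-dependent deterministic force $f$ with $\sup_t\|f(t)\|_{C^p}\le\mathcal G$ such that the no-slip Navier-Stokes flow starting from rest satisfies
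\[
\sup_{t\in[0,T]}\|u(t)\|_V\ge\mathcal G^{6/5-\epsilon}.
\]
\end{Corollary}

\begin{proof}
Use the construction in the proof of Theorem \ref{main} with $\delta=T/2$ and $\mathcal G=R^{1+1/N}$. Take $f=F+\rho$ up to time $t_1$ and $f=0$ afterwards. The bound on $f$ follows from \eqref{forcebound}, and $u=\bar u$ up to time $t_1$. Apply Lemma \ref{wall} with $g=0$ and $\phi=0$, and take $N$ large.
\end{proof}

\section{Appendix}

The first lemma supplies the unstable vortex. It is essential that the bounds on its strain and its growth rate do not depend on $m$.

\begin{Lemma}
\label{vortex}
For every sufficiently large integer $m$ there are a smooth circular flow $v_0$ with $|\nabla v_0|\le2$, a number $\lambda$ with $\re\lambda>1/5$, and a smooth function $\zeta$ of frequency $m$ with $\Lambda\zeta=\lambda\zeta$. Both $v_0$ and $\zeta$ are supported in $\{1/2<|\xi|<2\}$, and $\KK_0\zeta=\nabla^\perp\bar\xi^{-m}$ for $|\xi|>2$.
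\end{Lemma}

\begin{proof}
Let $b_\infty(y)=(1-|y|)_+$, and let $b_m$ be its mollification at scale $1/m$. With $y=m\log|\xi|$, put
\[
v_0=m^{-1}b_m(y)\,\xi^\perp .
\]
Then $|\nabla v_0|\le1+1/m$ and $\omega_0=b_m'+2b_m/m$. For $\psi=f(y)e^{\ii m\arg\xi}$, $\zeta=\Delta\psi$ and $\lambda=-\ii c$, the eigenvalue equation becomes
\begin{equation}
\label{ray}
(b_m-c)(f''-f)=\varrho_mf,\qquad\varrho_m=b_m''+2b_m'/m .
\end{equation}
For $\im c>0$, its decaying solutions are the solutions of
\begin{equation}
\label{int}
f(y)+\frac12\int e^{-|y-y'|}\frac{f(y')}{b_m(y')-c}\,\varrho_m(dy')=0 .
\end{equation}
The Fredholm determinant of this equation is
\[
d_m(c)=\sum_{n\ge0}\frac1{n!}\int\det\Big(\tfrac12e^{-|y_i-y_j|}\Big)_{i,j\le n}\ \prod_{i=1}^n\frac{\varrho_m(dy_i)}{b_m(y_i)-c}.
\]
As $m\to\infty$, $b_m\to b_\infty$ uniformly. The measures $\varrho_m$ have bounded total variation and converge weakly to $\varrho_\infty=\delta_{-1}-2\delta_0+\delta_1$. By Hadamard's inequality, $d_m\to d_\infty$ locally uniformly in $\im c>0$.

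For $m=\infty$ and even $f$, put $X=f(0)/(1-c)$ and $Y=f(1)/c$. Then \eqref{int} reduces to
\[
-cX=e^{-1}Y,\qquad cY=e^{-1}X+\tfrac12(1+e^{-2})Y .
\]
This system has a nonzero solution when $c^2-\frac12(1+e^{-2})c+e^{-2}=0$. One root satisfies
\[
\im c=\Big(e^{-2}-\tfrac1{16}(1+e^{-2})^2\Big)^{1/2}>0.23 .
\]
The function $d_\infty$ is not identically zero, since it tends to $1$ at infinity. By Hurwitz's theorem, $d_m$ has a zero with $\im c>1/5$ for all large $m$.

The corresponding solution $f\ne0$ of \eqref{ray} is smooth. On each side of the support of $b_m$ it is a multiple of $e^{-|y|}$. The multiple on the right is nonzero by uniqueness for the regular equation \eqref{ray}, and we normalize it to be $1$. Then $\psi$ is a multiple of $\xi^m$ near $0$ and equals $\bar\xi^{-m}$ for $|\xi|>2$. Hence $\KK_0\zeta=\nabla^\perp\psi$, and the lemma follows.
\end{proof}

\begin{Lemma}
\label{interior}
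Let $I=[t',t'']\subset[0,T]$ and $s\ge1$, and let $D\Subset D'\subset\OO$ be smooth domains. The constants below do not depend on $I$.
\begin{enumerate}
\item[(i)] Let $\partial_ty+\nu Ay=P_Hf$ on $I$, and put $Q=\|y(t')\|_V+\|f\|_{L^2L^2(\OO)}$. Then $\|y\|_{X^1(\OO)}+\|\partial_ty\|_{L^2L^2}\le CQ$ and
\[
\|y\|_{X^s(D)}+\|\partial_ty\|_{L^2H^{s-1}(D)}\le C\big(Q+\|y(t')\|_{H^s(D')}+\|f\|_{L^2H^{s-1}(D')}\big).
\]
\item[(ii)] $\|w\cdot\nabla w\|_{L^2H^{s-3/4}(D')}\le C|I|^{1/4}\|w\|_{X^s(D')}^2$ for divergence-free $w$.
\item[(iii)] Let $1\le r<\alpha-1$. The solution of \eqref{snse} belongs a.s.\ to $X^r(D)$ on the interval $[T/2,T]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The first bound in (i) is the standard estimate for the Stokes equation. The function $\curl y$ solves the heat equation with source $\curl f$. Multiply it by a spatial cutoff and apply the energy estimate in $H^{s-1}(\mathbb{R}^2)$. This bounds the product in $CH^{s-1}\cap L^2H^s$, and its time derivative in $L^2H^{s-2}$. The bound involves the data and the $L^2H^{s-1}$ norm of $\curl y$ near the support of the cutoff. Finitely many iterations on nested domains reduce the latter norm to $Q$. Then apply the interior estimate
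\[
\|y\|_{H^s(D)}\le C\big(\|\curl y\|_{H^{s-1}(D'')}+\|y\|_{L^2}\big),\qquad D\Subset D''\Subset D',
\]
to the divergence-free field $y$, and its analogue with $s-1$ in place of $s$ to $\partial_ty$.

For (ii), note that $w\cdot\nabla w=\nabla\cdot(w\otimes w)$ and that $H^{s+1/4}$ is an algebra. Hence
\[
\|w\cdot\nabla w\|_{H^{s-3/4}}\le C\|w\|_{H^{s+1/4}}^2\le C\|w\|_{H^s}^{3/2}\|w\|_{H^{s+1}}^{1/2},
\]
and H\"older's inequality in time gives the claim.

For (iii), recall that the stochastic convolution belongs a.s.\ to $X^r(\OO)$. The difference between $u$ and this convolution solves the equation in (i) with $f=\phi-u\cdot\nabla u$. Multiplying it by a cutoff in time removes the initial data. Starting from $u\in X^1(\OO)$, parts (i) and (ii) then gain a quarter of a derivative at each step, on slightly smaller domains and time intervals, until the exponent $r$ is reached.
\end{proof}

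\begin{Lemma}
\label{transport}
Let $\bar u$ be smooth, divergence-free and supported in $\overline{D_2}$, and let $\TT z=\bar u\cdot\nabla z-z\cdot\nabla\bar u$. If $k$ is an even integer and $1\le r\le k$, then
\[
|\langle\TT z,z\rangle_r|\le C\|\bar u\|_{C^{k+1}}\|z\|_r^2,\qquad z\in V_{r+1}.
\]
\end{Lemma}

\begin{proof}
First let $z\in\bigcap_sV_s$. The field $\TT z$ is divergence-free and compactly supported, and $A^{k/2}z-(-\Delta)^{k/2}z$ is a gradient. Hence
\[
\langle\TT z,z\rangle_k=\int_\OO\Delta^{k/2}\TT z\cdot\Delta^{k/2}z\,dx .
\]
The term with $k+1$ derivatives of $z$ integrates to zero. This gives the bound with $k$ in place of $r$. The bound with $0$ in place of $r$ is immediate.

The operator $\TT$ generates the pull-back by the flow of $\bar u$. This flow preserves area and is the identity outside $D_2$, so the pull-back preserves every $V_s$. By Gronwall's lemma,
\[
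\|e^{t\TT}\|\le\exp\big(C\|\bar u\|_{C^{k+1}}|t|\big)
\]
on $V_0$ and on $V_k$. By interpolation the same bound holds on $V_r$. Differentiating $\|e^{t\TT}z\|_r^2$ at $t=0$ proves the claim for $z\in\bigcap_sV_s$. It extends to $V_{r+1}$ by density, since $\TT\colon V_{r+1}\to V_r$ is bounded.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABC22} D.~Albritton, E.~Bru\'e and M.~Colombo, \emph{Non-uniqueness of Leray solutions of the forced Navier-Stokes equations}, Ann. of Math. 196 (2022), 415--455.

\bibitem{BP} D.~Breit and A.~Prohl, \emph{Error analysis for 2D stochastic Navier-Stokes equations in bounded domains with Dirichlet data}, arXiv:2109.06495.

\bibitem{BKS20} O.~Butkovsky, A.~Kulik and M.~Scheutzow, \emph{Generalized couplings and ergodic rates for SPDEs and other Markov models}, Ann. Appl. Probab. 30 (2020), 1--39.

\bibitem{CFMS} \'A.~Castro, D.~Faraco, F.~Mengual and M.~Solera, \emph{A proof of Vishik's nonuniqueness theorem for the forced 2D Euler equation}, arXiv:2404.15995.

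\bibitem{CF88} P.~Constantin and C.~Foias, \emph{Navier-Stokes Equations}, University of Chicago Press, 1988.

\bibitem{DZ92} G.~Da Prato and J.~Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

\bibitem{DR} P.~G.~Drazin and W.~H.~Reid, \emph{Hydrodynamic Stability}, Cambridge University Press, 1981.

\bibitem{FMT} C.~Foias, C.~F.~Mondaini and E.~S.~Titi, \emph{A discrete data assimilation scheme for the solutions of the 2D Navier-Stokes equations and their statistics}, arXiv:1602.05995.

\bibitem{GZ09} N.~Glatt-Holtz and M.~Ziane, \emph{Strong pathwise solutions of the stochastic Navier-Stokes system}, Adv. Differential Equations 14 (2009), 567--600.

\bibitem{G00} E.~Grenier, \emph{On the nonlinear instability of Euler and Prandtl equations}, Comm. Pure Appl. Math. 53 (2000), 1067--1091.

\bibitem{HM06} M.~Hairer and J.~C.~Mattingly, \emph{Ergodicity of the 2D Navier-Stokes equations with degenerate stochastic forcing}, Ann. of Math. 164 (2006), 993--1032.

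\bibitem{K84} T.~Kato, \emph{Remarks on zero viscosity limit for nonstationary Navier-Stokes flows with boundary}, in Seminar on Nonlinear Partial Differential Equations, Springer, 1984, 85--98.

\bibitem{Ke17} J.~P.~Kelliher, \emph{Observations on the vanishing viscosity limit}, Trans. Amer. Math. Soc. 369 (2017), 2003--2027.

\bibitem{KUZ} I.~Kukavica, K.~U\u{g}urlu and M.~Ziane, \emph{On the Galerkin approximation and strong norm bounds for the stochastic Navier-Stokes equations with multiplicative noise}, arXiv:1806.01498.

\bibitem{KV14} I.~Kukavica and V.~Vicol, \emph{Moments for strong solutions of the 2D stochastic Navier-Stokes equations in a bounded domain}, Asymptot. Anal. 90 (2014), 189--206.

\bibitem{KS12} S.~Kuksin and A.~Shirikyan, \emph{Mathematics of Two-Dimensional Turbulence}, Cambridge University Press, 2012.

\bibitem{LR10} W.~Liu and M.~R\"ockner, \emph{SPDE in Hilbert space with locally monotone coefficients}, J. Funct. Anal. 259 (2010), 2902--2922.

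\bibitem{U} K.~U\u{g}urlu, \emph{Continuity of cost functional and optimal feedback controls for the stochastic Navier Stokes equation in 2D}, arXiv:1510.01042.

\bibitem{VY23} A.~F.~Vasseur and J.~Yang, \emph{Boundary vorticity estimates for Navier-Stokes and application to the inviscid limit}, SIAM J. Math. Anal. 55 (2023), 3081--3107.

\bibitem{V18} M.~Vishik, \emph{Instability and non-uniqueness in the Cauchy problem for the Euler equations of an ideal incompressible fluid}, Parts I and II, arXiv:1805.09426 and arXiv:1805.09440.

\end{thebibliography}

\end{document}
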